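# Incentive Compatible Queues When Users Can Submit Copies

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler that asks users for run-time estimates, and does not charge money, must use delay to keep those estimates honest. Grosof and Mitzenmacher showed that this can be done in an M/G/1 queue when estimates are accurate enough and each user submits one job. We ask how much survives when a user may submit several copies of a job, under different estimates, and take whichever finishes first. As in their model, sizes come from a fixed finite distribution and users do not observe the queue.

We prove a lower bound for all stationary policies under which one honest submission is a best response. Fix any error distribution in which every estimate can occur with every size, however rarely. Then, as the load $\rho\to1$, no such policy has asymptotically smaller mean response time than the best policy that ignores estimates. For work-conserving policies, two copies are enough to force this.

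We also determine how fast the noise must vanish for estimates to be useful. For uniform errors of probability $x\le 1/2$, the threshold is $(1-\rho)^{1/3}$. If $x\gg(1-\rho)^{1/3}$, estimates are asymptotically worthless. If $x\ll(1-\rho)^{1/3}$, a new policy, which may idle and share the server, deters copying and asymptotically matches SRPT.

## 1 Introduction

Shared computing systems commonly give priority to jobs that are declared to be short. To discourage false declarations without prices, a system can punish a job that runs longer than declared. Grosof and Mitzenmacher [7] study this approach in an M/G/1 queue where even honest users make mistakes. Their Small Noise theorem shows that the MeasuredTrust policy can be made incentive compatible once estimates are accurate enough. They ask how much correlation between sizes and estimates is needed for an incentive compatible policy to beat a *blind* policy, one that ignores estimates.

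Their model gives each user one job. But a scheduler often cannot tell whether two jobs perform the same computation. A user who believes a job is long can then submit it honestly and also submit a copy declared short. If the job turns out to be short, the copy skips a long wait. If not, the punishment falls on a copy that the user does not need.

We call a policy *copy-proof* if no plan of this kind improves on one honest submission. We fix the size distribution and study the best mean response time of a copy-proof policy as $\rho\to1$.

A scheduler has many possible defenses. It can punish jobs that arrive close together, slow everyone down when it sees too many underestimates, or impose enormous delays on rare suspicious patterns. Our lower bound covers all of them. Its main ingredient is a schedule for submitting copies that hides them in the Poisson stream, with no assumption on how large punishments can be.

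Our results are stated in Section 4. Theorems 1 and 2 give the exact heavy-traffic optimum for any fixed error distribution in which no estimate rules out the largest size. They show that estimates help only through the sizes they rule out with certainty. If nothing is ruled out, a blind policy is asymptotically optimal, however small the error probability. This can cost a factor arbitrarily close to the number of job sizes, relative to the one-job model.

Theorem 3 shows that the noise requirement in our lower bound has the right order, giving the threshold $(1-\rho)^{1/3}$. The exponent has a simple explanation. Waiting times are of order $\theta=1/(1-\rho)$, so at error rate $x$ a second copy gains about $x\theta$. During one wait, that copy hides among about $x\theta$ honest mistakes, so it changes the distribution of what the scheduler sees by about $(x\theta)^{-1/2}$. The available deterrent is therefore about $\theta(x\theta)^{-1/2}$. Gain and deterrent balance when $x^3\theta\approx1$.

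## 2 Related Work

### 2.1 Scheduling without money

The closest work is [7], whose model we use. Feige and Tennenholtz [3] study truthful scheduling against a deadline when users are unsure of their job lengths. Lin et al. [11] schedule long-lived agents using virtual accounts, which require persistent identities. Scully, Grosof and Mitzenmacher [14] bound the performance of scheduling with estimates when there are no incentives.

### 2.2 Users with several identities

False-name bidding was studied in auctions by Yokoo, Sakurai and Matsubara [16]. Friedman and Resnick [4] showed that cheap identities weaken punishments. Moulin [12, 13] studies splitting and merging a fixed set of jobs of known size, with and without payments. Casanova [2] examines redundant requests to batch schedulers experimentally. We are not aware of earlier bounds for queues in which users duplicate jobs of uncertain size.

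### 2.3 Hiding in a crowd

The idea that one participant among $N$ has influence of order $N^{-1/2}$ is familiar from large games [5]. It also underlies the square-root laws for covertly inserting packets or jobs into Poisson traffic [8, 15]. Those laws bound the probability of detection. We need to bound an expected delay, for which a small detection probability is not enough. Our policy for Theorem 3 punishes a whole group according to a noisy aggregate statistic, in the spirit of Green and Porter [6].

## 3 Definitions and Notation

Jobs arrive as a Poisson process of rate $\lambda$. Each has a size $S$ and an internal estimate $R$ in $\{z_1,\dots,z_n\}$, where $n\ge2$ and $0=z_0<z_1<\dots<z_n$. The pairs $(S,R)$ are i.i.d., with $M_{ij}=P(S=z_i,R=z_j)$. We identify estimates with their indices.

The probabilities $S_i=P(S=z_i)$ are positive and fixed throughout. We write
$$\rho=\lambda E[S]<1,\qquad \theta=\frac1{1-\rho},\qquad x=P(R\ne S),$$
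and let $\mu$ be the smallest positive entry of $M$. Constants in $O(\cdot)$ depend only on the size distribution and on any subscript shown.

A *policy* assigns service rates of total at most 1, and may preempt or idle. A job completes when its age, the service it has received, reaches its size. A policy may know $M$ and $\lambda$. It may randomize, using a stationary seed and i.i.d. job labels that are independent of the input. We impose two conditions.

- **Stationarity.** The schedule is a measurable function of the input and the randomness, and commutes with time shifts.
- **Nonanticipation.** Decisions use only past arrivals, declared estimates and completions. In particular, enlarging some jobs leaves the schedule unchanged until one of them reaches its original size.

A user is *honest* if they submit once, on arrival, and declare their internal estimate. Let $u_{ik}$ be the mean response time of a job of size $z_i$ declared as $k$, when everyone else is honest. The overall mean response time is $E[T]=\sum_{i,j}M_{ij}u_{ij}$.

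A *plan* is a possibly random, locally finite list of submission delays and declared estimates, chosen knowing only the internal estimate. Each entry creates a *copy*, a separate job of the user's true size. Copies share no progress, and the scheduler is not told which jobs are copies. The user's cost is the time from their arrival until the first copy completes. Users cannot observe, alter or cancel copies before then, and need not send any afterward.

**Definition 1.** A policy is *copy-proof* if, when everyone else is honest, no plan gives any user smaller expected cost than honesty. It is *2-copy-proof* if this holds for plans with at most two copies.

Incentive compatibility in [7] is the same requirement for a single copy sent immediately.

**Definition 2.** For $0\le a<n$, let $\ell_j(a)$ be the largest $z_i\le z_a$ with $M_{ij}>0$, or $0$ if there is none. Define
$$m(M)=\max_{0\le a<n}E[S-\ell_R(a)\mid S>z_a],\qquad m_0=\max_{0\le a<n}E[S-z_a\mid S>z_a],$$
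$$T^*(m)=\frac{E[S^2]}{2m(1-\rho)}.$$

An honest job with estimate $j$ that is unfinished at age $\ell_j(a)$ is certain to be larger than $z_a$. We have $E[S]\le m_0\le m(M)\le z_n$ and $m_0<z_n$. If all entries of $M$ are positive, then $m(M)=m_0$. If $M$ is diagonal, then $m(M)=z_n$.

Both of our policies are *two-lane policies*. Each job has a *probe*, consisting of its work up to a specified age. At a specified time, whatever remains of the probe joins the *fast lane*. The fast lane has preemptive priority and is served in joining order. When it is empty, the server works on the earliest-arrived job.

**CertainTrust.** Let $a$ attain the maximum defining $m(M)$. A job declared as $k$ has a probe up to age $\ell_k(a)$, which joins the fast lane on arrival.

**GatedTrust.** This policy has parameters $H,d,L,D$. Call a job *large* if its size is $z_n$, and *small* otherwise. Call a declaration *long* if it is $n$, and *short* otherwise. An *overrun* is a large job declared short. Honest overruns arrive at some rate $\nu\le\lambda x$.

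Every job has a probe up to age $z_{n-1}$. The probe joins the fast lane on arrival if the job is declared short, and $H$ time units later otherwise.

Let $\gamma_q=(q+\phi)d$ for $q\in\mathbb Z$, where $\phi$ is uniform on $[0,1]$. Let $N_q$ count the overruns that arrive in $(\gamma_{q-1}-L,\gamma_{q-1}]$. A large job whose service ends in $(\gamma_{q-1},\gamma_q]$ is held, and is released at time $\gamma_q+X_q$, where
$$X_q=\min\Big\{d,\ \max\big\{0,\ \tfrac d2+D(N_q-\nu L)\big\}\Big\}.$$
The fast lane is empty when such a job's service ends, so $N_q$ is known by then. Our model does not allow a finished job to be held, and Section 6.3 shows how to simulate holding within the model.

### 3.1 Example

The example in [7] has sizes $1,2,3$ and
$$M=\begin{bmatrix}0.425&0.03&0.01\\0.05&0.255&0.02\\0.025&0.015&0.17\end{bmatrix}.$$
Estimates are correct 85% of the time. All entries are positive, and $m(M)=m_0=E[S]=1.745$. Our results therefore show that First-Come First-Served is asymptotically optimal among copy-proof policies.

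Now correct the overestimates, moving each entry above the diagonal to the diagonal of its row. Estimate 3 then rules out sizes 1 and 2, and $m(M)=0.55/0.21\approx2.62$. CertainTrust beats every blind policy by a factor of about $1.5$ in heavy traffic, and no copy-proof policy does asymptotically better.

## 4 Results

Two benchmarks follow from Lemma 1 and Theorem 2. For $\rho\ge1/2$, the best blind mean response time is $T^*(m_0)+O(1)$. The best with known sizes, attained by Shortest Remaining Processing Time (SRPT), is $T^*(z_n)+O(1)$.

Our main result is a lower bound.

**Theorem 1 (Lower Bound).** *Let $\rho\ge1/2$, and suppose $M_{nk}>0$ for every $k$.*

*(a) Every copy-proof policy has*
$$E[T]\ge T^*(m(M))-O\big(\theta^{2/3}/\mu\big).$$

*(b) Every work-conserving 2-copy-proof policy has $E[T]\ge T^*(m(M))-O_M(\theta^{4/5})$.*

The leading term is of order $\theta$, and it is attained.

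**Theorem 2 (Matching Policy).** *For every $M$ and $\rho$, CertainTrust is work-conserving and copy-proof. For $\rho\ge1/2$, it has $E[T]\le T^*(m(M))+O(1)$.*

Theorem 1(a) becomes vacuous when $\mu$ falls below order $(1-\rho)^{1/3}$. This is unavoidable.

**Theorem 3 (Very Small Noise).** *For every $\delta>0$ there is $c>0$, depending only on $\delta$ and the size distribution, with the following property. If $1-\rho\le c$ and $x\le c(1-\rho)^{1/3}$, then GatedTrust with suitable parameters is copy-proof and has $E[T]\le(1+\delta)T^*(z_n)$.*

The experiments of [7] use *uniform errors*: $M_{ii}=(1-x)S_i$, and $M_{ij}=xS_i/(n-1)$ for $j\ne i$. For $0<x\le1/2$ we then have $\mu=\Theta(x)$ and $m(M)=m_0$. The three theorems immediately give the following.

**Corollary 4 (Cube-Root Threshold).** *Let $\rho\to1$, with uniform errors of rate $x=x(\rho)\le1/2$. Let $\mathrm{OPT}$ be the infimum of $E[T]$ over copy-proof policies. Then*
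$$\mathrm{OPT}\sim\begin{cases}T^*(z_n),\ \text{the SRPT value},&\text{if }x/(1-\rho)^{1/3}\to0,\\[2pt] T^*(m_0),\ \text{the blind value},&\text{if }x/(1-\rho)^{1/3}\to\infty.\end{cases}$$

Finally, the loss is caused by copies, and not by ordinary misreporting.

**Proposition 5 (One Submission).** *Fix $M$ with $x<\frac12\min_iS_i$. For $\rho$ close enough to 1 there is a policy, which may idle and share the server, that is incentive compatible in the sense of [7] and has*
$$E[T]\le\Big(\frac{S_n+x}{S_n-x}+o(1)\Big)T^*(z_n).$$

For instance, take $z_i=i$ and $S_i\propto\epsilon^i$, so that $m_0\le1/(1-\epsilon)$. With small $\epsilon$ and a small enough fixed uniform error rate, requiring copy-proofness multiplies the heavy-traffic optimum by nearly $n$.

## 5 Formulas

### 5.1 Background

We use the following standard facts.

- The stationary work $V$ in a work-conserving M/G/1 queue has $E[V]=\lambda E[S^2]\theta/2$ and $E[V^2]=O(\theta^2)$. As $\rho\to1$, $V/\theta$ converges in distribution to an exponential variable of mean $E[S^2]/(2E[S])$ [9].
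- With sizes $S'$ and load $\rho'=\lambda E[S']<1$, a busy period started by work $v$ has mean $v/(1-\rho')$ and variance $v\lambda E[S'^2]/(1-\rho')^3$ [9].
- Adding an independent uniform point to a homogeneous Poisson process on an interval gives a law with density $N/E[N]$ relative to the original law, where $N$ counts points. This is a case of the Mecke formula [10].
- For $p\ge2$, the average of $k$ i.i.d. copies of $Y$ is within $C_pk^{-1/2}\|Y\|_p$ of its mean in $L^p$ (the Marcinkiewicz–Zygmund inequality). A Poisson variable $N$ with mean $b\ge1$ satisfies $\|N/b-1\|_p\le C_pb^{-1/2}$.

### 5.2 Work in the system

Our first lemma says that if response time depends almost entirely on true size, then estimates can help only through $m(M)$. The proof is a conservation argument in the style of [1, 9].

**Lemma 1.** *Suppose $E[T]<\infty$, and there are $0=v_0\le v_1\le\dots\le v_n$ and $\Delta$ such that $v_i\le u_{ij}\le v_i+\Delta$ whenever $M_{ij}>0$. Then $E[T]\ge T^*(m(M))-\Delta$.*

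*Proof.* The mean work in the system is $\lambda$ times the expected integral of one job's remaining size over its stay [1]. That integral equals the integral, over $y\in(0,S)$, of the time the job takes to reach age $y$.

Consider a job of size $z_i$ and estimate $j$. Partition $(0,z_i]$ into the intervals $(\ell_j(h-1),z_h]$ with $h\le i$ and $M_{hj}>0$. By nonanticipation, the mean time to reach an age in such an interval is at most $u_{hj}$. No policy has less work in the system than a work-conserving one, so
$$\frac{E[S^2]\theta}{2}\le\sum_{i,j}M_{ij}\sum_{h\le i:\,M_{hj}>0}\big(z_h-\ell_j(h-1)\big)(v_h+\Delta).$$

Write $v_h=\sum_{a<h}(v_{a+1}-v_a)$. When $M_{ij}>0$ and $a<i$, the intervals with $a<h\le i$ have total length $z_i-\ell_j(a)$. The right side is therefore
$$\sum_{a=0}^{n-1}(v_{a+1}-v_a)\,E\big[(S-\ell_R(a))\mathbf 1_{S>z_a}\big]+\Delta E[S]\ \le\ m(M)\sum_iS_iv_i+\Delta E[S].$$
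Finally, $\sum_iS_iv_i\le E[T]$ and $E[S]\le m(M)$. ∎

For a blind policy we may treat all estimates as equal and take $\Delta=0$, since mean response time is nondecreasing in size by nonanticipation. This gives $E[T]\ge T^*(m_0)$. Each job holds at most $z_n$ work, so Little's law gives $E[T]\ge T^*(z_n)$ even when sizes are known. CertainTrust matches these two benchmarks up to $O(1)$ for positive and diagonal $M$ respectively, and in the first case it is blind.

### 5.3 Hiding copies

Fix a time scale $\tau$. For $q=0,1,2,\dots$ define
$$r_q=2^{2^q},\qquad s_q=r_q\tau,\qquad I_q=[s_q,2s_q).$$
The windows $I_q$ are disjoint. The *alternating plan* with declarations $k_0,k_1$ draws independent uniform times $t_q\in I_q$. It submits copy $q$ after delay $t_q-t_0$, declaring $k_0$ if $q$ is even and $k_1$ if $q$ is odd.

The next lemma shows that this plan does nearly as well as the better of its two declarations. It is convenient to let even and odd copies have different sizes.

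**Lemma 2.** *Let $M_{h_0k_0},M_{h_1k_1}>0$, and suppose $\sigma:=(\lambda\mu\tau)^{-1/2}\le1$. Run the alternating plan with even copies of size $z_{h_0}$ and odd copies of size $z_{h_1}$. Let $Z$ be the time until the first copy completes. For every policy and each $e\in\{0,1\}$,*
$$E[Z]\le u_{h_ek_e}+6e\tau+C\sigma\,(u_{h_ek_e}+\tau),$$
*where $C$ is a universal constant.*

*Proof.* The value of $C$ may change from line to line. By stationarity, set the clock so that the user arrives at $t_0$. Let $\Pi$ be the honest input, $\Pi^q$ the input with only copy $q$ added, and $\Pi^*$ the input with all copies added. Write $U_q(\cdot)$ for the response time of copy $q$ in a given input. We suppress the policy's independent randomness.

**Step 1: change of measure.** Honest jobs with the size and declaration of copy $q$ arrive at a rate $\nu_q\ge\lambda\mu$. For any input, let $\Lambda_q$ be the number of jobs with that size and declaration in $I_q$, divided by $\nu_qs_q$.

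Under $\Pi$, the $\Lambda_q$ are independent with mean 1, and $\|\Lambda_q-1\|_p\le C_p\sigma r_q^{-1/2}$. By independence and telescoping, any product of distinct $\Lambda_{q'}$ with indices $q'\ge q$ converges in $L^p$ and satisfies
$$\Big\|\prod\Lambda_{q'}-1\Big\|_p\le C_p\,\sigma r_q^{-1/2}.\tag{1}$$
Let $P_q=\prod_{q'\ne q}\Lambda_{q'}$. The Mecke formula in each window, together with $L^1$ convergence of the product, gives
$$E[f(\Pi^*,t_q)]=E[P_q(\Pi)\,f(\Pi^q,t_q)]\qquad\text{for all measurable }f\ge0.\tag{2}$$

**Step 2: the part that looks honest.** Fix $e$ and write $u=u_{h_ek_e}$. Define the weight $w=(1-1/P_e)^+$, evaluated at $\Pi^*$. We have $P_e(\Pi^e)=P_e(\Pi)$ and $P_e\min(1,1/P_e)\le1$. Hence (2) gives $E[(1-w)U_e(\Pi^*)]\le u$. Since $Z\le t_e-t_0+U_e(\Pi^*)$ and $t_1-t_0\le6\tau$,
$$E[(1-w)Z]\le u+6e\tau.\tag{3}$$

It remains to bound $E[wZ]$. By (1) and (2),
$$E[w]=E[(P_e(\Pi)-1)^+]\le C\sigma.$$
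The inequality $1-\prod y_q\le\sum(1-y_q)$, applied to $y_q=\min(1,1/\Lambda_q)$, also gives
$$w\le W(\Pi^*),\qquad\text{where }W=\sum_q(\Lambda_q-1)^+.$$

**Step 3: charging long delays to late copies.** Let $Q=\{e+2,e+4,\dots\}$. For $q\in Q$, let $g_q(y)$ be the length of $[0,2y]\cap[4s_q,4s_{q+2})$.

We have $Z\le2s_q+U_q(\Pi^*)$, so $4s_q\le y<Z$ implies $y<2U_q(\Pi^*)$. Therefore
$$Z\le4s_{e+2}+\sum_{q\in Q}g_q(U_q(\Pi^*)).\tag{4}$$
Adding copy $q$ raises $W$ by at most $1/(\nu_qs_q)\le\sigma^2/r_q$. Thus (2) gives
$$E[w\,g_q(U_q(\Pi^*))]\le E[G_q(\Pi)\,g_q(U_q(\Pi^q))],\qquad G_q=P_q\,(W+\sigma^2/r_q).\tag{5}$$

**Step 4: averaging.** Shift time so that copy $q$ arrives at 0. By stationarity, the right side of (5) equals $E[\bar G_q\,g_q(U)]$. Here $U$ is the response time of a single job of size $z_{h_e}$ and declaration $k_e$ added to $\Pi$ at time 0, and
$$\bar G_q=\frac1{s_q}\int_{I_q}G_q(\Pi+y)\,dy,$$
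where $\Pi+y$ is $\Pi$ shifted later by $y$. We show that $\bar G_q$ is tightly concentrated. The reason is that, as seen from copy $q$, the earlier copies could be in any of many disjoint places.

Define
$$F_q=\Big(\prod_{q'<q}\Lambda_{q'}\Big)\sum_{q'<q}(\Lambda_{q'}-1)^+.$$
By (1) and Hölder's inequality, under $\Pi$,
$$\|F_q\|_{18}\le C\sigma,\qquad\|G_q-F_q\|_{18}\le C\sigma r_q^{-1/2}.$$
The function $F_q$ depends only on arrivals in $[0,2s_{q-1})$. Its shifts by multiples of $2s_{q-1}$ are therefore i.i.d. The average of $F_q(\Pi+y)$ over $I_q$ is an average, over offsets, of sample means of $s_q/(2s_{q-1})=r_{q-1}/2$ such shifts. The Minkowski and Marcinkiewicz–Zygmund inequalities give
$$\|\bar G_q-E[F_q]\|_{18}\le C\sigma r_{q-1}^{-1/2}.$$

For every real $y$ we have $y\le\sigma+|y|^{18}/\sigma^{17}$. Apply this to $\bar G_q-E[F_q]$, and use $g_q\le4s_{q+2}=4\tau r_{q-1}^8$. We obtain
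$$E[\bar G_q\,g_q(U)]\le C\sigma E[g_q(U)]+C\sigma\tau/r_{q-1}.$$
Now sum over $q\in Q$, using $\sum_{q\in Q}g_q(U)\le2U$ and $E[U]=u$. With (4), (5) and $E[w]\le C\sigma$, this yields $E[wZ]\le C\sigma(u+\tau)$. Adding (3) proves the lemma. ∎

### 5.4 Two-lane policies

Suppose a user arrives at time 0 and finds work $V$. Among other users' jobs arriving after time 0, let $A(t)$ be the total size of the probes due to join the fast lane before time $t$. Define
$$B_z=\inf\{t: t\ge V+z+A(t)\}.$$
This time does not depend on the user's plan.

**Lemma 3.** *Under a two-lane policy, if the service of a copy of size $z$ ends outside the fast lane, it ends no earlier than $B_z$. Equality holds if it is the user's only copy and is sent at time 0.*

*Proof.* If the service ends at time $t$, the fast lane is empty and all earlier jobs have been served. The server has therefore performed at least $V+z+A(t)$ work since time 0. For a lone copy sent at time 0, the server performs only this work, without idling, until the copy's service ends. ∎

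## 6 Proofs of Results

### 6.1 Proof of Theorem 1

We may assume $E[T]\le T^*(m(M))=O(\theta)$. Define $v_0=0$ and
$$v_i=\min\{u_{hk}: h\ge i,\ M_{hk}>0\}.$$
The $v_i$ are nondecreasing, and $v_i\le u_{ij}$ whenever $M_{ij}>0$. In particular, $v_i\le E[T]/S_i=O(\theta)$. By Lemma 1, it suffices to bound $u_{ij}-v_i$ when $M_{ij}>0$.

Fix such a pair $(i,j)$, and let $(i',k)$ attain the minimum defining $v_i$. Let a user with internal estimate $j$ follow the alternating plan with declarations $j,k$. Write $c_h$ for the user's expected cost given true size $z_h$.

By nonanticipation, enlarging the odd copies cannot make the first completion earlier. We may therefore enlarge them when bounding $c_h$ from above. This is only a step in the analysis, and the user's plan does not depend on $h$.

**Part (a).** If $\mu<\theta^{-1/3}$, the claim is trivial for a large enough constant. Otherwise take $\tau=\theta^{2/3}/(\lambda\mu)=O(\theta)$, so that $\sigma=\theta^{-1/3}$.

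For any $h$ with $M_{hj}>0$, enlarge the odd copies to $z_n$. Since $M_{nk}>0$, Lemma 2 with $e=0$ gives
$$c_h\le u_{hj}+C\sigma(u_{hj}+\tau).\tag{6}$$
For $h=i$, enlarge them instead to $z_{i'}$. Lemma 2 with $e=1$ gives
$$c_i\le v_i+6\tau+C\sigma(v_i+\tau)=v_i+O(\theta^{2/3}/\mu).\tag{7}$$

Copy-proofness requires $\sum_hM_{hj}(c_h-u_{hj})\ge0$. Applying (6) to the terms with $h\ne i$,
$$M_{ij}(u_{ij}-c_i)\le C\sigma(E[T]+\tau)=O(\theta^{2/3}).$$
Together with (7), this gives $u_{ij}\le v_i+O(\theta^{2/3}/\mu)$, as required.

**Part (b).** Send only copies 0 and 1, and take $\tau=\theta^{4/5}/(\lambda\mu)$, so that $\sigma=\theta^{-2/5}$. Let $U=U_e(\Pi^e)$, in the notation of Lemma 2. Then $E[U]\le E[T]/\mu=O_M(\theta)$.

Under a work-conserving policy, $U$ is at most a busy period started by $V+z_n$, so $\|U\|_2=O(\theta^2)$. The Mecke formula and Hölder's inequality give
$$\begin{aligned}E[Z]&\le6e\tau+E[\Lambda_{1-e}(\Pi)\,U]\\&\le6e\tau+E[U]+\|\Lambda_{1-e}-1\|_{10}\,\|U\|_1^{4/5}\|U\|_2^{1/5}\\&=u_{h_ek_e}+O_M(\theta^{4/5}).\end{aligned}$$
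Using this in place of Lemma 2 gives $c_h\le u_{hj}+O_M(\theta^{4/5})$ and $c_i\le v_i+O_M(\theta^{4/5})$. The same incentive inequality now yields $u_{ij}\le v_i+O_M(\theta^{4/5})$. ∎

### 6.2 Proof of Theorem 2

We show that honesty is optimal on every sample path. Suppose the user has size $z_i$ and estimate $j$, with $M_{ij}>0$.

If $i\le a$, then $z_i\le\ell_j(a)$, so the whole honest job joins the fast lane. It waits only for the work already there, which precedes every possible copy. If $i>a$, then $z_i$ exceeds every probe length. Every copy then finishes outside the fast lane, and Lemma 3 shows that honesty is optimal.

Write $m=m(M)$. The load $\rho_1$ of the fast lane satisfies
$$1-\rho_1\ge\rho-\rho_1=\lambda\,m\,P(S>z_a)\ge\rho S_n.$$
For $\rho\ge1/2$, jobs of size at most $z_a$ therefore have mean response time $O(1)$. A job of size $z>z_a$ has mean response time $E[B_z]=(E[V]+z)/(1-\rho_1)$. Hence
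$$E[T]\le\frac{E[V]}{\lambda m}+O(1)=T^*(m)+O(1).\qquad∎$$

### 6.3 Proof of Theorem 3

We first analyze GatedTrust with holding allowed. Set $H=K\theta$ and $d=\theta/K$, for a constant $K\ge1$ chosen below, and write $B=B_{z_n}$. We assume $x\le\frac12\min_iS_i$.

**Mean response time.** The total probe load is at most $1-\beta$, where $\beta=S_n(z_n-z_{n-1})/E[S]$. The times at which probes are due form a Poisson process. The work in the fast lane is thus at most that of an M/G/1 queue of load at most $1-\beta$. It has mean $O(1)$, and is zero with probability at least $\beta$.

Consequently, a small job has mean response time $O(1)$ if declared short, and at most $H+O(1)$ if declared long.

The time $B$ is at most a busy period of probes started by $V+z_n$. So $E[B]=O(\theta)$ and $E[B^2]=O(\theta^2)$, uniformly in $K$. Let $\rho_s$ be the load of the probes declared short. The process $A$ has independent increments and is independent of $V$. Its mean grows at rate $\rho_s$ before time $H$, and at rate at most 1 afterward. Optional stopping gives
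$$E[B]\le E[V]+z_n+\rho_sE[B]+E[(B-H)^+].$$
Here $1-\rho_s\ge\lambda z_nM_{nn}\ge\lambda z_n(S_n-x)$, and $E[(B-H)^+]\le E[B^2]/H=O(\theta/K)$. Holding adds at most $2d$, and at most a fraction $x$ of jobs are small but declared long. Altogether,
$$E[T]\le T^*(z_n)+O(1+\theta/K+Kx\theta).\tag{8}$$

**Parameters.** Fix $K$ large enough that the $\theta/K$ term in (8) is at most $\delta T^*(z_n)/4$, and that $P(V<d)\le\beta/2$ for large $\theta$. The exponential limit of $V/\theta$ provides $\alpha>0$, depending on $K$, with $P(V\ge2H)\ge3\alpha$ for large $\theta$. Set
$$L=\frac{E[B]}{\alpha},\qquad D=\frac{4Hx}{\alpha S_n}.$$

Take $c$ small. Then (8) is at most $(1+\delta/2)T^*(z_n)$, we have $D\le d/4$, and a small job declared long has mean response time at most $2H$.

Let $\mathcal E$ be the event that both of the following hold, with overruns counted in the other users' input:

- $H+d\le B\le L$;
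- $D|N_q-\nu L|\le d/4$ for every $q$ with $\gamma_{q-1}\in[0,L]$.

The first condition has probability at least $2\alpha$, by $B\ge V$ and Markov's inequality. By Chebyshev's inequality and a union bound, the second fails with probability at most
$$\Big(\frac Ld+1\Big)\frac{16D^2\,\lambda xL}{d^2}=O_K(x^3\theta)=O_K(c^3).$$
Thus $P(\mathcal E)\ge\alpha$ for small $c$. This is the only step that needs the cube-root bound on $x$.

**Incentives.** It suffices to consider deterministic plans. Couple the plan with honesty, using the same input from other users and the same $\phi$. Primes denote quantities under the plan. Let $y\in[0,\infty]$ be the delay of the plan's first copy declared short, and define $q$ by $B\in(\gamma_{q-1},\gamma_q]$.

Release times are nondecreasing in the gate index. By Lemma 3, if the job is large, honesty costs $\gamma_q+X_q$ and the plan costs at least $\gamma_q+X_q'$. There are three cases.

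*Case 1: the internal estimate is $n$, and $y>H$.* If the job is large, then $N_q'\ge N_q$, so the plan gains nothing.

Suppose the job is small. Before time $H$, no copy is in the fast lane. The jobs present at time 0, and other users' probes that join by time $H$, take precedence over all copies. They are served identically in the two systems up to time $H$, and the honest job receives all remaining capacity until it finishes. At time $H$, the same probes of other users are in the fast lane in both systems. They precede every copy, and the honest job, if unfinished, is served immediately after them. So no copy finishes before the honest job would.

*Case 2: the internal estimate is $n$, and $y\le H$.* If the job is small, the expected gain is at most $2H$. If it is large, the plan never gains. Moreover, on $\mathcal E$ we have $H\le\gamma_{q-1}<L$, so the counting window for $N_q$ contains $[0,H]$. Then $N_q'\ge N_q+1$, and $X_q'\ge X_q+D$ because $X_q\in[d/4,3d/4]$ and $D\le d/4$.

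Weighting by the joint probabilities of size and estimate, the net gain is at most
$$2Hx-M_{nn}\alpha D\le2Hx-\tfrac12S_n\alpha D=0.$$

*Case 3: the internal estimate is $j<n$.* If the job is small, honesty waits only for the work already in the fast lane, so the plan never gains. With probability at least $\beta/2$, the fast lane is empty at time 0 and $V\ge d$. The honest job then starts at once, while no copy is served before time $\min(y,d)$. The expected loss is at least $\frac\beta2\min(y,d)$.

If the job is large, then $N_q'\ge N_q-1$. In fact $N_q'\ge N_q$ unless the counting window contains 0 but not $y$. That requires a grid point in $[0,y)$, which has probability $\min(y,d)/d$. The expected gain is thus at most $\frac Dd\min(y,d)$.

The weighted net gain is at most
$$\Big(\frac x4-(S_j-x)\frac\beta2\Big)\min(y,d),$$
which is nonpositive for small $c$. So GatedTrust is copy-proof.

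**Removing holding.** Reserve a share $\zeta=(1-\rho)^2$ of the server, and run the policy above on the rest. After rescaling time, this is the same system at load $\rho/(1-\zeta)$. That changes $\theta$ by a factor $1+O(1-\rho)$.

Fix $0<\eta<z_n-z_{n-1}$. Whenever the main system would serve the last $\eta$ units of a large job, it idles instead and proceeds as if it had served them. The job is already known to be large at that point. At the job's release time, the reserved share begins serving it at rate $\eta$. It completes exactly one time unit later.

Work beyond the probes is served in arrival order, so the service end times of large jobs are at least $z_n-z_{n-1}$ apart. Holds are bounded by $2d$. The number of releases in any unit interval is therefore bounded over all inputs, and the reserved share suffices if $\eta$ is small enough.

The extra time unit is the same under every plan, so incentives are unchanged. Decreasing $c$ if necessary gives $E[T]\le(1+\delta)T^*(z_n)$. ∎

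### 6.4 Proof of Proposition 5

Use the two lanes of GatedTrust with $H=\infty$ and no gates. Hold each overrun for the fixed time
$$b=E[B]=\frac{E[V]+z_n}{1-\rho_s}\le\frac{E[V]+z_n}{\lambda z_n(S_n-x)}.$$
By Lemma 3, a small job has mean response time $O(1)$ if declared short and $b+O(1)$ if declared long. A large job has mean response time $b$ if declared long and $2b$ if declared short.

Declaring the wrong class thus costs $b+O(1)$ in either direction, and $b\to\infty$. Each estimate $j$ gives the right class with conditional probability greater than $1/2$, because $M_{jj}\ge S_j-x>x$. All short declarations are treated alike, so honesty is optimal for $\rho$ near 1.

Finally, $E[T]\le(S_n+x)b+O(1)$. Holding is removed as in Section 6.3, at a cost of a factor $1+o(1)$. ∎

## 7 Conclusion

With one submission per user, a small fixed error rate causes only a small loss in heavy traffic. When users can submit copies, any fixed positive rate of uniform errors removes the entire leading-order benefit of estimates, under every copy-proof policy. The benefit returns when the error rate falls below order $(1-\rho)^{1/3}$.

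Several questions remain. GatedTrust idles the server, and we do not know whether a work-conserving policy can reach the same threshold. We have not determined the optimum when $x$ is a general constant multiple of $(1-\rho)^{1/3}$, and our lower bound says little at moderate load. Users who can watch their copies, or make them stop early, are still subject to Theorem 1, but we have not shown that GatedTrust deters them. The threshold for such users may be smaller.
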